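# Minimum Worst-Case Communication Cost of Ternary Sensor Censoring for Sparse Signal Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract-*** **In the ternary censoring protocol of Wu, Yang and Wang, a sensor sends its compressed measurement at cost $C_1$, sends a hard decision at cost $C_0$, or stays silent. This paper determines the least worst-case cost at which $M$ such sensors can stably recover every $K$-sparse signal in $\mathbb R^N$. Sensing vectors and decoders are arbitrary. Each local rule is only required to take one fixed action on all measurements of large magnitude. The result is asymptotic, for $K\to\infty$, $K\log N=M^{o(1)}$ and $M=N^{o(1)}$. With $\rho=(C_0/C_1)\log N/\log M$, the least cost is $(1+o(1))KC_1\min\{2,\,1+\sqrt{2\rho}+3\rho/2\}$. Censoring thus improves on $2K$ uncensored measurements, to first order, exactly when $\rho<2/9$. In the same regime we find, with the exact constant, the number of hard decisions needed alongside $m$ real-valued messages for $K\le m\le 10K/7$. We also show that the original assignment of messages cannot save any worst-case cost when $M<N$.**

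# I. INTRODUCTION

*A. Overview*

Compressive sensing (CS) recovers sparse signals from few linear measurements. To recover all $K$-sparse signals, $2K$ real-valued measurements are necessary and sufficient [1, Sec. 2.2]. In a wireless sensor network, however, energy is spent mainly on transmitting to the fusion center (FC). Sensor censoring [2] therefore lets each node decide whether to transmit. Wu, Yang and Wang [3] introduced a ternary censoring protocol for CS. A node with a sparse sensing vector tests whether it overlaps the signal support, and may report the outcome by a cheap hard decision. They optimized this local test and computed its expected cost. This raises a design question: how many hard decisions does it take to replace a real-valued message, and when is the exchange worthwhile?

Two lines of work come closest. Universal one-bit CS finds the support, or a superset of it, from sign measurements [4-6], after which about $K$ real values determine the signal. Those works count measurements rather than transmissions, up to constant or larger factors. Their lower bounds do not cover decoders that use both kinds of data to locate the support. In extremal set theory, cancellative hypergraphs correspond to the case of exactly $K$ real values. Shangguan and Tamo [7] nearly determined their Turán exponents for fixed parameters; see [8-9] for recent work on these and union-free hypergraphs. The minimum cost generally occurs at $(1+x)K$ real values with a constant $x>0$. We know of no earlier sharp bound in that range.

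*B. Paper Contribution*

We keep the three actions and two costs of [3], and ask for a guarantee on every sparse signal. Put $a=\log N/\log M$. Items 2 and 3 concern rules that are constant at large magnitudes, in the regime stated in the abstract (Assumptions 1 and 2 below).

1. If every node forwards large measurements as real values, as in [3], then every stable network with $M<N$ sends at least $2K$ real values on some signal.

2. Suppose at most $m=K+\ell-1$ real values are sent. For $K\le m\le10K/7$, the least worst-case number of hard decisions is $(1+o(1))\,Ka\,(K+3\ell)/(2\ell)$. For larger $m\le(2-\epsilon)K$, our bounds differ by a factor of at most $1.06+o(1)$.

3. We determine the minimum total cost to first order for every cost ratio. The remaining gap in item 2 does not affect it.

The main technical step is an extremal theorem on subfamilies with equal unions (Theorem 4.2).

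Section II states the problem. Section III gives the scheme, Section IV the lower bounds, and Section V the resulting formulas. Section VI concludes. Proofs are in the Appendix.

# II. SYSTEM MODEL AND PROBLEM STATEMENT

Let $\mathbf s\in\mathbb R^N$ have at most $K$ nonzero entries. A network has at most $M$ nodes, and the $i$th node observes

$$z_i=\mathbf\Phi_i^T\mathbf s+v_i,\qquad |v_i|\le\eta, \tag{2.1}$$

where $\mathbf\Phi_i\in\mathbb R^N$ is arbitrary and $\eta\ge0$ is known. Its rule is a partition $\mathbb R=\mathcal R_0^{(i)}\cup\mathcal R_1^{(i)}\cup\mathcal R_2^{(i)}$. It sends a hard decision (a fixed symbol) on $\mathcal R_0^{(i)}$, sends $z_i$ on $\mathcal R_1^{(i)}$, and is silent on $\mathcal R_2^{(i)}$. The FC knows the network and the sender of each message. Each real value arrives with an error of at most $\varepsilon$, due for instance to quantization.

A network is *stable* if, for every $\varepsilon\ge0$, some decoder has bounded error over all $K$-sparse signals and all admissible disturbances. Any guarantee $\|\hat{\mathbf s}-\mathbf s\|_2\le c(\eta+\varepsilon)$ implies stability.

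*Assumption 1:* For each $i$ there is a $\tau_i$ such that $\{z:|z|>\tau_i\}$ lies in one of the three regions. □

This assumption is in force throughout. The next one is used only for asymptotic statements.

*Assumption 2:* $K\to\infty$, $\log(K\log N)=o(\log M)$, and $a\triangleq\log N/\log M\to\infty$. □

Let $n_{\rm R}$ and $n_{\rm H}$ be the numbers of real values and hard decisions sent. We study

$$C^*\triangleq\min\ \max\,(C_1n_{\rm R}+C_0n_{\rm H}),\qquad b^*(m)\triangleq\min\{\max n_{\rm H}:\ \max n_{\rm R}\le m\}. \tag{2.2}$$

The minima are over stable networks, and the maxima are over signals and noise.

*Remarks:*

(i) Assumption 1 covers every rule that compares $|z_i|$ with finitely many thresholds, including [3, (3.11)]. It excludes rules that treat large positive and negative values differently.

(ii) Assumption 2 holds, for example, for $K\approx\log N$ and $M\approx\exp\sqrt{\log N}$.

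(iii) The cost in [3] is averaged over a Gaussian model, whereas (2.2) is its worst-case counterpart. Our lower bounds use only $v_i=0$. □

# III. PROPOSED CENSORING SCHEME

*A. Limit of the Existing Protocol*

In [3], a node that detects support overlap sends its measurement. This choice rules out any worst-case saving.

***Theorem 3.1:*** Let $M<N$, and suppose every node sends $z_i$ whenever $|z_i|>\tau_i$. If the network is stable, some $K$-sparse signal causes at least $2K$ real-valued transmissions.

*[Proof]:* See Appendix A. □

*B. Censoring Rule and Performance Guarantee*

We instead let a hard decision report that overlap is present. Fix $K\le m<2K$, and define

$$\ell\triangleq m-K+1,\qquad G(x)\triangleq\frac{1+3x}{2x}. \tag{3.1}$$

The network has two parts.

- There are $m$ nodes that always send their measurements. Their sensing matrix $\mathbf V$ has every $m$ columns independent, e.g., it is a Vandermonde matrix.
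- There are $d$ groups of $M_0$ nodes with $0/1$ sensing vectors. Each coordinate is sensed by exactly one node per group. These nodes send a hard decision if $|z_i|>\eta$, and are otherwise silent.

The FC returns any $K$-sparse $\hat{\mathbf s}$ that could have produced the received data.

***Theorem 3.2:*** Let $\beta,d,M_0$ be positive integers with $d>\beta G(\ell/K)$ and $M_0\ge6Kd(3N)^{1/\beta}$. The network sends $m$ real values and at most $Kd$ hard decisions. For a suitable assignment of coordinates to nodes,

$$\|\hat{\mathbf s}-\mathbf s\|_2\le c(\eta+\varepsilon) \tag{3.2}$$

for all $K$-sparse $\mathbf s$, where $c$ depends only on $\mathbf V$. Under Assumption 2 it follows that, uniformly in $m$,

$$b^*(m)\le(1+o(1))\,G(\ell/K)\,Ka. \tag{3.3}$$

*[Proof]:* See Appendix B. □

The proof is an expansion argument of the kind used in [7] and [10]. The constant $c$ can be large, and no claim is made about decoding time.

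# IV. LOWER BOUNDS

*A. A Necessary Condition for Stability*

Call node $i$ *saturated* when $|z_i|>\tau_i$. It is an *R-node* if it then sends a real value, and an *H-node* if it then sends a hard decision. It is *relevant* if it is an R-node, is an H-node, or transmits when $z_i=0$. For a set $\mathcal T$ of coordinates, let $\mathcal N(\mathcal T)$ be the set of relevant nodes whose sensing vector support meets $\mathcal T$.

***Lemma 4.1:*** (i) Some signal supported on $\mathcal T$ saturates every node whose support meets $\mathcal T$.

(ii) Suppose the network is stable, $|\mathcal T|,|\mathcal T'|\le K$, and $\mathcal N(\mathcal T)=\mathcal N(\mathcal T')$. Then $\mathcal N(\mathcal T)$ contains at least $|\mathcal T\cup\mathcal T'|$ R-nodes.

*[Proof]:* See Appendix C. □

Taking $\mathcal T=\mathcal T'$ shows that $K$ real values are always necessary.

*B. Subfamilies with Equal Unions*

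To apply Lemma 4.1, we need two supports that meet the same nodes and share few coordinates. Let $\psi(g)=0$ for $g\le2$, and

$$\psi(2+\gamma)\triangleq\max\Big\{\gamma,\ \frac{4\gamma}{2+3\gamma}\Big\},\qquad\gamma\ge0. \tag{4.1}$$

The function $\psi$ is continuous and nondecreasing, and $\psi(g)=g-2$ for $g\ge8/3$.

***Theorem 4.2:*** For every $g>0$ and $\mu>\psi(g)$ there is an $n_0$ with the following property. Let $M\ge2$, and let $\mathcal F$ be an indexed family of $n\ge M^{n_0}$ subsets of $\{1,\dots,M\}$, each of size $d\le g\log n/\log M$. Then $\mathcal F$ has disjoint subfamilies $\mathcal W,\mathcal W',\mathcal U$ with

$$1\le|\mathcal W|=|\mathcal W'|\le n_0,\qquad|\mathcal U|\le2\mu|\mathcal W|, \tag{4.2}$$

such that $\mathcal W\cup\mathcal U$ and $\mathcal W'\cup\mathcal U$ have the same union.

*[Proof]:* See Appendix D. □

The idea is as follows. Each set splits into about $g$ blocks, each of which typically lies in many other sets. Two blocks per set can be matched along a path alternating between $\mathcal W$ and $\mathcal W'$. Every other block costs one member of $\mathcal U$. This argument rounds $g$ up to an integer, which is too lossy to determine $C^*$. We avoid the rounding by forming a path of random forests, in which sets with spare freedom cover parts of their neighbors.

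*C. Joint Bound on the Two Message Types*

Solving $\psi(g)=(1-x)/(2x)$ for $g$ gives the decreasing function

$$\underline G(x)\triangleq\begin{cases}G(x),&0<x\le3/7;\\[1mm] \dfrac{20x-4}{11x-3},&3/7\le x<1.\end{cases} \tag{4.3}$$

***Lemma 4.3:*** Under Assumption 2, consider stable networks with $\max n_{\rm R}=O(K)$ and $\max n_{\rm H}=O(Ka)$. Along a subsequence, there are constants $x>0$, $g\ge0$ and signals for which simultaneously

$$n_{\rm R}\ge(1+x-o(1))K,\qquad n_{\rm H}\ge(g-o(1))Ka,$$

and either $x\ge1$ or $g\ge\underline G(x)$.

*[Proof]:* See Appendix E. □

# V. OPTIMAL COMMUNICATION COST

*A. Number of Hard Decisions*

***Theorem 5.1:*** Under Assumptions 1 and 2, uniformly for $K\le m\le10K/7$,

$$b^*(m)=(1+o(1))\,\frac{K(K+3\ell)}{2\ell}\,\frac{\log N}{\log M},\qquad\ell=m-K+1. \tag{5.1}$$

For fixed $\epsilon>0$ and $10K/7<m\le(2-\epsilon)K$, the right side is an upper bound that is tight within a factor $1.06+o(1)$.

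*[Proof]:* See Appendix F. □

*B. Total Cost*

***Theorem 5.2:*** Let $\rho\triangleq aC_0/C_1$. Under Assumptions 1 and 2, uniformly in $C_0,C_1>0$,

$$C^*=(1+o(1))\,KC_1\min\Big\{2,\ 1+\sqrt{2\rho}+\frac{3\rho}2\Big\}. \tag{5.2}$$

For $\rho<2/9$ this is attained by the scheme of Section III-B with $m\sim(1+\sqrt{\rho/2})K$. For $\rho\ge2/9$ it is attained by $2K$ uncensored nodes.

*[Proof]:* See Appendix G. □

The following table evaluates these designs to first order.

| $\rho$ | Real values | Hard decisions | $C^*/(KC_1)$ |
|---|---|---|---|
| $0.02$ | $1.1K$ | $6.5Ka$ | $1.23$ |
| $0.08$ | $1.2K$ | $4Ka$ | $1.52$ |
| $\rho\uparrow2/9$ | $4K/3$ | $3Ka$ | $2$ |
| $\rho>2/9$ | $2K$ | $0$ | $2$ |

Two consequences follow.

(1) The optimal design changes abruptly at $\rho=2/9$, from $4K/3$ real values to $2K$. Since $\underline G>2$, saving any fixed fraction of the real values already takes more than $2Ka$ hard decisions.

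(2) Suppose a hard decision costs the $\log_2M$ bits of a node address, and a real-valued message costs $L$ bits. Then $\rho=(\log_2N)/L$. Censoring gives a first-order saving exactly when $L/\log_2N$ stays above $9/2$ by a constant margin.

# VI. CONCLUSIONS

For rules that are constant at large magnitudes, and in the regime of Assumption 2, formula (5.2) is the limit of ternary censoring for stable recovery of all sparse signals. The cost can be nearly halved when hard decisions are cheap, and cannot be reduced to first order when $\rho\ge2/9$. We have not determined the exact constant in $b^*(m)$ for $m>10K/7$. Sign-dependent rules, and networks whose size is polynomial in $K$, also remain open.

# APPENDIX

*A. Proof of Theorem 3.1*

Stability forces any $2K$ or fewer columns of the sensing matrix to be independent. Otherwise two arbitrarily distant $K$-sparse signals have equal measurements. Since $M<N$, there is a minimal dependent set $\mathcal C$ of columns. It has $|\mathcal C|\ge2K+1$, and it is the exact support of a null vector $\mathbf h$.

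Fix $j_0\in\mathcal C$. The columns $\mathcal C\setminus\{j_0\}$ contain a nonsingular square submatrix. A nonzero term of its determinant assigns to these columns distinct rows $i(j)$ with $\Phi_{i(j),j}\ne0$. Draw an arc $j\to j'$ whenever $\Phi_{i(j'),j}\ne0$.

Let $\mathcal J\subset\mathcal C$ be the set not reachable from $j_0$. Restricted to $\mathcal C$, the rows $i(\mathcal J)$ are independent and vanish outside $\mathcal J$. They force $\mathbf h$ to vanish on $\mathcal J$, so $\mathcal J$ is empty.

We can thus grow a tree with $2K$ arcs from $j_0$. Each arc $j\to j'$ has its own node $i(j')$, which senses both endpoints. The smaller color class of the tree has at most $K$ vertices and meets every arc. Lemma 4.1(i), applied to this class, gives the required signal. □

*B. Proof of Theorem 3.2*

A node of the second part is silent unless it meets the signal support, which gives the bound $Kd$.

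Assign coordinates to nodes independently and uniformly in each group. For a set $\mathcal S$ of $k\le2K$ coordinates, let $r(\mathcal S)$ be $dk$ minus the number of second-part nodes it meets. Reveal the $dk$ choices in turn. Each repeats an earlier one with conditional probability at most $2K/M_0$, so

$$\Pr\{r(\mathcal S)\ge\beta k\}\le\binom{dk}{\beta k}\Big(\frac{2K}{M_0}\Big)^{\beta k}\le(3N)^{-k}.$$

By a union bound, some assignment has $r(\mathcal S)\le\beta|\mathcal S|$ whenever $|\mathcal S|\le2K$. Fix it.

Let $\mathcal T,\mathcal T'$ be the supports of $\mathbf s,\hat{\mathbf s}$. Put $\mathcal S=\mathcal T\cup\mathcal T'$ and $u=|\mathcal T\cap\mathcal T'|$. Call $j\in\mathcal T\triangle\mathcal T'$ *exposed* if some second-part node meets $\mathcal S$ only in $j$. That node is silent under one of the signals, hence under both. Therefore $|s_j-\hat s_j|\le2\eta$.

Let $\mathcal W$ consist of the $w$ unexposed elements of $\mathcal T\triangle\mathcal T'$, and let $n_1$ second-part nodes meet $\mathcal W$ exactly once. Each of these meets $\mathcal S$ again, so $r(\mathcal S)\ge r(\mathcal W)+n_1$. Using $k\le2(k-1)$ for nodes that meet $\mathcal W$ in $k\ge2$ elements, we obtain

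$$dw\le n_1+2r(\mathcal W)\le r(\mathcal S)+r(\mathcal W)\le\beta(|\mathcal S|+w). \tag{B.1}$$

Suppose $u+w\ge K+\ell$. Since $u+w\le|\mathcal S|\le2K-u$, we get $w\ge2\ell$ and $|\mathcal S|\le K-\ell+w$. Then (B.1) gives

$$d\le\beta\Big(2+\frac{K-\ell}{2\ell}\Big)=\beta G(\ell/K),$$

a contradiction. So $u+w\le m$.

Thus $\mathbf s-\hat{\mathbf s}$ has entries of size at most $2\eta$ outside a set of $m$ coordinates. Also $\|\mathbf V(\mathbf s-\hat{\mathbf s})\|_\infty\le2(\eta+\varepsilon)$. Inverting the corresponding submatrix of $\mathbf V$ gives (3.2).

For (3.3), fix $\epsilon>0$ and take $\beta=\lceil(1+\epsilon)a\rceil$, with $d$ and $M_0$ as small as allowed. The network then has $M^{1/(1+\epsilon)+o(1)}\le M$ nodes. Finally let $\epsilon\to0$. □

*C. Proof of Lemma 4.1*

(i) Choose a vector on $\mathcal T$ outside the kernels of the finitely many nonzero linear forms concerned, and scale it up.

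(ii) If the claim fails, some nonzero $\mathbf p-\mathbf p'$ is annihilated by all R-nodes, with $\mathbf p$ supported on $\mathcal T$ and $\mathbf p'$ on $\mathcal T'$. Take $\mathbf s_0,\mathbf s_0'$ from (i), and consider $\mathbf s_0+\lambda\mathbf p$ and $\mathbf s_0'+\lambda\mathbf p'$ without sensing noise.

For large $\lambda$, a node is saturated if it meets the respective set $\mathcal T$ or $\mathcal T'$, and reads zero otherwise. Relevant nodes therefore take the same action under both signals, and all other nodes are silent. The real-valued messages differ by amounts independent of $\lambda$. For one fixed $\varepsilon$, the two signals can thus yield identical data while their distance tends to infinity. This contradicts stability. □

*D. Proof of Theorem 4.2*

Step 1 is a regularization in the spirit of [11]. Step 2 uses conditionally independent resampling, as in work on Sidorenko's conjecture [12]. Chaining copies of a small configuration is also an idea used in [13].

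Choose $g_1>g$, and then large integers $q$ and $r$, so that

$$A\triangleq q/g_1,\qquad\alpha\triangleq\lfloor A\rfloor-2\ge1,\qquad\mu'\triangleq\psi(q/\alpha)+1/r<\mu.$$

Put $\zeta=1/(10q)$ and $\Lambda=n^{1/A}$. The constant $n_0$ is chosen last, so $\Lambda$ is as large as needed. Write each set as a word of length $d$ by listing its elements in increasing order. A *fiber* of a set of positions is a maximal collection of members that agree on those positions.

**Step 1: Regularization.**

***Lemma D.1:*** There are a subfamily $\mathcal G$ with $|\mathcal G|\ge\Lambda^{A-\zeta}$, a partition of the positions into $q$ possibly empty groups, and numbers $H_0=0,H_1,\dots,H_q$ with $0\le H_{k+1}-H_k\le1$, such that the following holds. For any $k$ groups, each nonempty fiber in $\mathcal G$ contains a fraction between $\Lambda^{-H_k-\zeta}$ and $\Lambda^{-H_k+\zeta}$ of $\mathcal G$.

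*[Proof]:* For a large constant $Q$, cut the positions into $Q$ bundles of size at most $\lceil d/Q\rceil$. A bundle takes at most $n^{g/Q+1/n_0}\le\Lambda^{q/Q}$ values.

Each member lies in one fiber for each of the $2^Q$ sets of bundles. Classify members by the sizes of these fibers, rounded down to powers of $\Lambda^{\zeta/4}$. The number of classes is bounded, so one class has at least $cn$ members for a constant $c>0$. Keep that class. Then repeatedly delete any fiber whose current size is below $c2^{-Q-1}$ times its size in $\mathcal F$. At most $cn/2$ members are deleted. Let $\mathcal G$ be the remainder.

For each set $I$ of bundles, the nonempty fibers now have sizes within a factor $\Lambda^{\zeta/2}$ of one another. Write their number as $\Lambda^{f(I)}$. Adding a bundle to $I$ increases $f$ by an amount in $[0,q/Q]$.

Assign the bundles independently and uniformly to $q$ groups, and let $H_k$ be the mean of $f$ on a union of $k$ groups. A group has $Q/q$ bundles on average, so the increments of $H_k$ lie in $[0,1]$. By the bounded differences inequality [14], $f$ deviates from its mean by more than $\zeta/2$ with probability at most $2\exp(-\zeta^2Q/(2q^2))$. For large $Q$, some assignment avoids this for all $2^q$ unions. □

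From now on we work in $\mathcal G$, and all sets of positions are sets of groups. Let $t$ be the largest $k\le q$ with $H_k\le A-1$, so that $t\ge1$. Put $\Delta(k)\triangleq k-H_k$, which is nonnegative and nondecreasing. By Lemma D.1,

$$\text{each nonempty fiber of at most } t \text{ groups has at least }\Lambda^{1-2\zeta}\text{ members.} \tag{D.1}$$

**Step 2: From templates to equal unions.**

A *template* is a finite forest whose vertices are *donors* and *receivers*, with every edge joining a donor to a receiver. Each edge carries a nonempty set $\mathcal X$ of groups. The edge sets at a vertex $v$ are disjoint, and their union is $\mathcal L_v$.

Each vertex also has two sets $\mathcal B_v^1,\mathcal B_v^2$ disjoint from $\mathcal L_v$, and $c_v$ *paid sets* of at most $t$ groups each. Together with $\mathcal L_v$, these cover all $q$ groups. Writing $k_f^\sigma=|\mathcal L_f|+|\mathcal B_f^\sigma|$, we require for $\sigma=1,2$ that

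$$k_f^\sigma\le t\quad\text{for every donor }f, \tag{D.2}$$

$$H_{|\mathcal B_v^\sigma|}+\sum_{f\sim v}\big[\Delta(k_f^\sigma)-\Delta(k_f^\sigma-|\mathcal X_{vf}|)\big]\le A-1\quad\text{for every receiver }v. \tag{D.3}$$

The *rate* of the template is the average of $c_v$. Step 3 constructs a template of rate at most $\mu'$, with a number $\nu$ of vertices bounded in terms of $q$ and $r$. We first show that this suffices.

Assign a random member $e_v\in\mathcal G$ to each vertex. Roots are independent and uniform. Each child is independently uniform in its parent's fiber of the edge set. These transitions are symmetric, so every $e_v$ is uniform and the joint law does not depend on the roots. Let $y^\sigma$ list the restrictions of all the $e_v$ to their sets $\mathcal B_v^\sigma$.

We claim that no $e_v$ can be guessed from $y^\sigma$ with probability above $\Lambda^{-1/2}$. For a donor, reveal all the other members as well. Then $e_v$ is uniform in a fiber of $\mathcal L_v\cup\mathcal B_v^\sigma$, and (D.1)-(D.2) apply.

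For a receiver $v$ and each neighbor $f$, reveal the restriction $Z_f$ of $e_f$ to $(\mathcal L_f\cup\mathcal B_f^\sigma)\setminus\mathcal X_{vf}$. Given all the $Z_f$, the entries of $y^\sigma$ at vertices other than $v$ are independent of $e_v$. It is thus enough to consider guesses based on the $Z_f$ and on $v$'s own entry.

Write $k=k_f^\sigma$ and $x=|\mathcal X_{vf}|$. By Lemma D.1, $Z_f$ takes at most $\Lambda^{H_{k-x}+\zeta}$ values, and each has probability at most $\Lambda^{H_x-H_k+2\zeta}$ given $e_v$. The $Z_f$ are independent given $e_v$. Summing the largest joint probability over all possible observations bounds the success probability by

$$\frac{\Lambda^{H_{|\mathcal B_v^\sigma|}+\zeta}}{|\mathcal G|}\prod_{f\sim v}\Lambda^{H_x+H_{k-x}-H_k+3\zeta}\le\Lambda^{-1+(3q+2)\zeta}\le\Lambda^{-1/2}.$$

Here we used $H_x+H_{k-x}-H_k\le\Delta(k)-\Delta(k-x)$, condition (D.3), and the fact that $v$ has at most $q$ neighbors. This proves the claim.

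Now form $2R$ assignments, for a large constant $R$. The first has the law above. Each later one is drawn afresh from that law, conditioned to have the same $y^\sigma$ as its predecessor, with $\sigma$ alternating between 1 and 2. All assignments have the same marginal law.

A new assignment is independent of the past given the shared $y^\sigma$. By the claim, a given member of it equals a given earlier member with probability at most $\Lambda^{-1/2}$. Two vertices of one assignment also receive the same member with probability at most $\Lambda^{-1/2}$, by rooting at one of them and using (D.1). Hence, in some outcome, all $2R\nu$ members are distinct.

Let $\mathcal W$ contain the donors of the odd assignments and the receivers of the even ones. Let $\mathcal W'$ contain the rest. Both have size $R\nu$. Outside the first and last assignments, every symbol in $\mathcal L_v\cup\mathcal B_v^1\cup\mathcal B_v^2$ is shared with a member of the opposite family.

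For each paid set, place in $\mathcal U$ a member of the corresponding fiber outside $\mathcal W\cup\mathcal W'$. This is possible by (D.1). Do the same for each single group of each member of the first and last assignments. The two unions are now equal, and

$$|\mathcal U|\le2R\nu\mu'+2\nu q\le2\mu R\nu$$

for large $R$. This is (4.2).

**Step 3: Construction of templates.**

It suffices to specify sizes satisfying $|\mathcal L_v|+|\mathcal B_v^\sigma|\le q$ and $|\mathcal L_v|+|\mathcal B_v^1|+|\mathcal B_v^2|+c_vt\ge q$. The sets can then be chosen from the roots downward.

If $q\le2t$, an isolated donor has rate zero. Otherwise $t<q$, so $t\ge H_t>A-2\ge\alpha$. Put $D=t-\alpha$; then $\Delta(k)\le D$ for $k\le t$. Write

$$q=jt+q_0,\qquad2t<q_0\le3t,\qquad\Gamma\triangleq q_0-2\alpha>2D,$$

where $j\ge0$ is an integer. Then

$$\gamma\triangleq q/\alpha-2=j+(\Gamma+jD)/\alpha.$$

Give receivers $j$ paid sets and donors $j+1$. The rate is $j+\theta$, where $\theta$ is the fraction of donors. If $\Gamma+jD\ge\alpha$, an isolated donor has rate at most $\gamma$. Assume from now on that $\Gamma+jD<\alpha$.

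A donor *at level* $k\le t$ has $k_f^1=k_f^2=k$. Its groups can all be covered as long as $|\mathcal L_f|$ is at most its *capacity* $2k+t-q_0$, which is less than $k$. Each of its edges contributes at most $\Delta(k)$ to (D.3). The capacity at level $t$ is

$$P\triangleq3t-q_0=\alpha+3D-\Gamma>3D.$$

*Template I.* Use donors at level $t$. Each of $r$ receivers must collect $\Gamma$ units, and an edge delivering $u\ge1$ units has size $u+2D$. Serve the receivers in turn. The current donor delivers as much of the outstanding demand as it can. It is replaced when more is needed and at most $2D$ of its capacity remains.

A receiver of degree $k$ has $|\mathcal L_v|=\Gamma+2kD$. Give it $|\mathcal B_v^\sigma|=\alpha-kD$. This completes its cover and satisfies (D.3), provided $kD\le\alpha$. Every degree is at most $h+1$, where

$$h\triangleq\lceil\Gamma/(P-2D)\rceil.$$

Every edge either completes a receiver or exhausts a donor. Charge $2D$ to each receiver for its last edge. Charge $2D$ to each replaced donor for its one non-completing edge or, if it has none, for its unused capacity. With $p$ donors this gives $(p-1)(P-2D)\le r(\Gamma+2D)$, so

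$$\theta\le\frac{\Gamma+2D}{\alpha+3D}+\frac1r. \tag{D.4}$$

*Template II.* Suppose $3(\Gamma+D)\le\alpha$. Use donors at level $\alpha$, whose capacity is $\alpha+D-\Gamma\ge\Gamma+4D$, and serve $r$ receivers in turn.

If the current donor can afford it, the receiver takes one edge of size $\Gamma$ and has $|\mathcal B_v^\sigma|=\alpha$. Then (D.3) holds because $H_\alpha+\Delta(\alpha)=\alpha$. Otherwise it takes all the remaining capacity, brings its total to $\Gamma+4D$ from a new donor, and has $|\mathcal B_v^\sigma|=\alpha-2D$. Again (D.3) holds.

The second situation occurs $p-1$ times, so $(p-1)(\alpha-3D-\Gamma)\le r\Gamma$. Hence

$$\theta\le\frac{\Gamma}{\alpha-3D}+\frac1r. \tag{D.5}$$

*The case $j\ge1$.* It suffices to obtain $\theta\le(\Gamma+D)/\alpha+1/r$. This follows from (D.5) if $3(\Gamma+D)\le\alpha$, and from (D.4) otherwise. Template I is valid here. Indeed, $3D<\Gamma+D<\alpha$ gives $P-2D>2D$, and so $(h+1)D\le\Gamma/2+2D\le\alpha$.

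*The case $j=0$.* Now $\gamma=\Gamma/\alpha<1$. Put $\delta=1-\gamma$ and $\omega=D/\alpha<\gamma/2$.

If $(h+1)\omega\le1$, Template I is valid and has rate at most $(\gamma+2\omega)/(1+3\omega)+1/r$. The fraction is monotone in $\omega\in[0,\gamma/2]$, and its endpoint values are the two terms in (4.1). The rate is therefore at most $\mu'$.

Otherwise $h\ge2$. Since $h=\lceil(1-\delta)/(\delta+\omega)\rceil$,

$$h\delta<1-(h-1)\omega. \tag{D.6}$$

We use a star with one receiver and $p$ donors. Its rate is at most $\gamma$ whenever $p+1\le1/\delta$.

If $h\omega\le1$, Template I with one receiver is valid and has $p=h$. By (D.6) and $\omega>1/(h+1)$, we have $1/\delta>h(h+1)/2\ge h+1$, as required.

If $h\omega>1$, then $h\ge3$, and (D.6) gives $1/\delta>h^2\ge h+4$. It remains to construct a star with $p\le h+3$.

*Template III.* Let $J=\{q_0-2t+1,\dots,t\}$, which has $P$ elements. A bar denotes the reflection $i\mapsto q_0-t+1-i$ of $J$. Give $i$ the weight $w(i)=\Delta(i)-\Delta(i-1)$, so that $w(J)\le D$.

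An interval $I\subseteq J$ defines a leaf donor with edge size $|I|$ and

$$|\mathcal B^1|=\min I-1,\qquad|\mathcal B^2|=\min\bar I-1.$$

These three sizes sum to $q_0-t$, and (D.2) holds. The donor contributes $w(I)$ to (D.3) for $\sigma=1$, and $w(\bar I)$ for $\sigma=2$.

Write $q_0=kP+2u+z$ with $u\ge0$, $z\in\{0,1\}$ and $2u+z<P$. Take $k$ donors with $I=J$. By averaging over cyclic shifts, some cyclic arc $E\subseteq J$ of length $u$ has $w(E)+w(\bar E)\le2uD/P$. The arc consists of at most two intervals. Add one donor for each interval and one for each reflection. Give the receiver $|\mathcal B_v^\sigma|=z$, which completes its cover.

Since $q_0<3\alpha$ and $P>3D$, the left side of (D.3) is at most $1+q_0D/P\le1+\alpha\le A-1$. Also $k\le q_0/P<1/\omega<h$, so $p\le h+3$. All cases are now covered. □

*E. Proof of Lemma 4.3*

By Lemma 4.1(i) and by considering the zero signal, there is a $B=\Theta(Ka)$ with two properties: $|\mathcal N(\mathcal T)|\le B$ whenever $|\mathcal T|\le K$, and at most $B$ nodes transmit at zero. Put $\epsilon=(\log B/\log M)^{1/2}=o(1)$ and $k=\lceil\epsilon K\rceil$.

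Choose a set $\mathcal U_0$ of $k$ coordinates greedily, each adding as many relevant nodes as possible. Every other coordinate then meets at most $B/k$ relevant nodes outside $\mathcal Y=\mathcal N(\mathcal U_0)$.

Start with all the other coordinates. While some relevant node outside $\mathcal Y$ senses at least a fraction $B^{-4}$ of the current coordinates, add it to $\mathcal Y$ and keep only those it senses. This happens at most $B/k$ times. The final set $\mathcal F_1$ has size at least $(N-k)B^{-4B/k}=N^{1-o(1)}$.

Call $\mathcal N(\{j\})\setminus\mathcal Y$ the *petal* of $j$. Any $B$ nodes meet the petals of at most a fraction $B^{-3}$ of $\mathcal F_1$. Discard coordinates whose petal contains a node that transmits at zero. Among the rest, keep the largest class $\mathcal F$ whose petals all have the same numbers $d_1$ of R-nodes and $d_0$ of H-nodes. Then $|\mathcal F|\ge|\mathcal F_1|/(2B^2)$ for large $B$.

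We can therefore greedily select $K-k$ members of $\mathcal F$ with disjoint petals. Move the first from $\mathcal F$ to $\mathcal U_0$, so that $\mathcal N(\mathcal U_0)\supseteq\mathcal Y$. Put $K'=K-k-1\sim K$, and let $m'$ be $K'd_1$ plus the number of R-nodes in $\mathcal N(\mathcal U_0)$.

By Lemma 4.1(i), one signal has $n_{\rm R}\ge m'$ and $n_{\rm H}\ge K'd_0$. In particular $d_1=O(1)$ and $d_0=O(a)$. Pass to a subsequence with $m'/K\to1+x$ and $d_0/a\to g$. Then $(d_0+d_1)\log M/\log|\mathcal F|\to g$.

Fix $\mu>\psi(g)$. Apply Theorem 4.2 repeatedly to the petals, with a slightly larger $g$, removing the used coordinates each time. Take the unions $\mathcal W,\mathcal W',\mathcal U$ of the resulting subfamilies, stopping just before $|\mathcal W|+|\mathcal U|$ would exceed $K'$. Then

$$|\mathcal W|=|\mathcal W'|\ge\frac{K'}{1+2\mu}-O(1).$$

Pad $\mathcal U$ with unused members of $\mathcal F$ until $|\mathcal W|+|\mathcal U|=K'$.

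The $K$-sets $\mathcal U_0\cup\mathcal U\cup\mathcal W$ and $\mathcal U_0\cup\mathcal U\cup\mathcal W'$ meet the same relevant nodes, of which at most $m'$ are R-nodes. Lemma 4.1(ii) gives $m'\ge K+|\mathcal W|$. Letting $\mu\downarrow\psi(g)$ yields $x\ge1/(1+2\psi(g))>0$. For $x<1$, this is equivalent to $g\ge\underline G(x)$. □

*F. Proof of Theorem 5.1*

The upper bound is (3.3). For the lower bound, we may pass to a subsequence with $\ell/K\to x_0<1$.

If $x_0>0$, apply Lemma 4.3 to optimal networks. It gives $x\le x_0$, and hence $g\ge\underline G(x_0)$. This proves (5.1) for $x_0\le3/7$. For larger $x_0$, the inequality $G(x_0)\le1.06\,\underline G(x_0)$ reduces to $9.4x_0^2-10.48x_0+3\ge0$. It holds because the discriminant is negative.

For $x_0=0$, we adapt the block-covering argument of [7, Lemma 4.3]; see also [15]. Suppose (5.1) fails. Since $m=o(K^2a/\ell)$, for some small fixed $\epsilon>0$ there are stable networks that never make more than

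$$B=(1-3\epsilon)K^2a/(2\ell)$$

transmissions.

Choose $K$ coordinates greedily to meet as many R- and H-nodes as possible. Let $\mathcal Y$ contain those nodes and all nodes that transmit at zero. Then $|\mathcal Y|\le2B$, and every coordinate meets at most $B/K$ relevant nodes outside $\mathcal Y$. Separately choose a set $\mathcal U_0$ of $k=\lceil\epsilon K\rceil$ coordinates greedily, so that every coordinate meets at most $2B/k$ relevant nodes outside $\mathcal N(\mathcal U_0)$.

Cut each $\mathcal N(\{j\})\setminus\mathcal N(\mathcal U_0)$ into as few blocks as possible, of size at most $\beta$ outside $\mathcal Y$ and at most $\beta'$ inside $\mathcal Y$, where

$$\beta=\lfloor(1-\epsilon)a\rfloor,\qquad\beta'=\Big\lfloor\frac{(1-\epsilon)\log N}{\log(2B)}\Big\rfloor.$$

By Assumption 2, $\beta'/a\to\infty$. There are at most $2N^{1-\epsilon}$ possible blocks. Hence only $o(N)$ coordinates have a block contained in at most $2\ell$ of the sets $\mathcal N(\{j\})$.

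Choose $2\ell$ coordinates outside $\mathcal U_0$ with no such block. Cover each of their blocks by a coordinate other than these $2\ell$. Together with $\mathcal U_0$, the covering coordinates number at most

$$k+2\ell\Big(\frac B{K\beta}+\frac{2B}{k\beta'}+2\Big)\le\Big(\epsilon+\frac{1-3\epsilon}{1-\epsilon}+o(1)\Big)K\le K-\ell.$$

Pad this set to size $K-\ell$, and adjoin either half of the $2\ell$ chosen coordinates. The two resulting supports meet the same relevant nodes, and their union has $m+1$ elements. This contradicts Lemma 4.1. □

*G. Proof of Theorem 5.2*

First fix $\rho>0$. A Vandermonde network of $2K$ uncensored nodes is stable and costs $2KC_1$. With $\ell\sim xK$, the scheme of Section III-B has cost at most $KC_1(F(x)+o(1))$, where

$$F(x)\triangleq1+x+\rho G(x)=1+x+\frac\rho{2x}+\frac{3\rho}2.$$

The minimum of $F$ is $1+\sqrt{2\rho}+3\rho/2$, attained at $x=\sqrt{\rho/2}$. It is below 2 exactly when $\rho<2/9$, and then $x<1/3$. This proves the upper bound.

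An optimal network costs at most $2KC_1$, so Lemma 4.3 applies. Along a further subsequence of any subsequence, it gives

$$C^*/(KC_1)\ge1+x+\rho g-o(1).$$

If $x\ge1$, then $1+x+\rho g\ge2$. If $x\le3/7$, then $1+x+\rho g\ge F(x)$.

For $3/7<x<1$, we have $\underline G(x)\ge\frac92(1-x)$. This reduces to $99x^2-86x+19\ge0$, whose discriminant is negative. Hence

$$1+x+\rho g\ge1+x+\tfrac92\rho(1-x).$$

The right side is affine in $x$. It equals $F(1/3)$ at $x=1/3$ and equals 2 at $x=1$, so it is at least $\min\{2,\min F\}$.

This proves (5.2) for fixed $\rho$. Finally, $C^*/(KC_1)$ is nondecreasing in $\rho$ and lies in $[1,2]$. Its limit is continuous, tends to 1 as $\rho\to0$, and equals 2 for $\rho\ge2/9$. The convergence is therefore uniform in $\rho$. □
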